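# A SHORT PROOF OF THE STABILITY OF MULTI-BRANCH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many neural networks add up the outputs of parallel branches. The main theorem of *On the Stability of Multi-branch Network* says that, at random initialization, such a block multiplies the norm of its input by nearly the Euclidean norm of the aggregation weights. Its proof imports a concentration lemma for deep ReLU networks. In this paper, we give a short proof from first principles. We follow the total squared norm of all branches, and stop at the first layer where it leaves the target interval. The argument needs only the moments of a Gaussian variable and Markov's inequality. It gives explicit constants and a failure probability that does not depend on the number of branches. It also exposes a condition on the output dimension, without which the original statement is false. We recover that statement wherever it is true, and deduce a bound on the backward process.

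## 1 INTRODUCTION

Parallel branches appear in many successful models, such as ResNeXt (Xie et al., 2017) and the Transformer (Vaswani et al., 2017). The weights used to combine them determine whether a signal keeps its size as branches are added.

Anonymous (2020), which we call the source paper, makes this precise for a network $\mathcal N$ with $C$ ReLU branches of depth $b$ and width $m$, combined with weights $\alpha_1,\dots,\alpha_C$. Its Theorem 1 asserts that, for a fixed input,

$$
\|\mathcal N(\boldsymbol h_{in})\|\in(1\pm\epsilon)\sqrt{\textstyle\sum_k\alpha_k^2}\,\|\boldsymbol h_{in}\| \tag{1}
$$

with probability at least

$$
1-O(bC)\,e^{-\Omega(m\epsilon^2/b)}. \tag{2}
$$

This is the basis of the "STAM" aggregation $\alpha_k=1/\sqrt C$. We take $0<\epsilon\le1$, as in the lemma on which that theorem rests.

The difficulty lies in the dependence on depth. Allowing each layer a relative error $\epsilon/b$ gives only the exponent $m\epsilon^2/b^2$. To reach $m\epsilon^2/b$, one must use the cancellation between layers. The source paper obtains it from Lemma 7.1 of Allen-Zhu et al. (2019), whose proof sums the logarithms of the ratios between successive norms. These logarithms are biased, and they equal $-\infty$ with positive probability. Both defects take work to repair.

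In this paper, we work with the squared norm itself, whose increments are already centered. They are small as long as the current norm is bounded, and this is automatic up to the first layer at which the desired estimate fails. The same reasoning applies to the weighted sum over all branches and to the output layer.

Our contributions are the following.

- We prove forward stability by one stopping argument, with no logarithms of norms and no union bound over layers or branches. The prefactor $O(bC)$ improves to $2$.
- We show that (2) requires output dimension $d=\Omega(m/b)$, apart from cases in which it is vacuous up to constants. Our bound holds for every $d$ and implies (2) whenever (2) is true.
- As an application, we bound the gradients without assuming gradient independence.

### 1.1 Related Work

The closest earlier result is the one-branch lemma of Allen-Zhu et al. (2019). Logarithms of norms are also used for residual networks by Zhang et al. (2019), and recently for ReLU networks by Matzberger & Prochno (2026, Lemma 7.3). Both control a sum of squared increments in addition to the sum of increments. Another recent proof of the one-branch lemma (arXiv:2612.19301, Lemma E.22) factors the norm into independent ratios, adding auxiliary ratios once a layer vanishes. Arpit & Bengio (2019) give a short layer-by-layer Chernoff argument, which leads to the weaker exponent $m\epsilon^2/b^2$.

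The martingale structure of the squared norms, and the role of the sum of reciprocal widths, appear in the moment estimates of Hanin & Rolnick (2018). Hanin & Nica (2018) prove a log-normal limit governed by the same sum. Combining exponential moments with a stopping time is classical (Freedman, 1975), and Vershynin (2020) uses a related restriction to good events for random tensors. Our contribution is to apply this device to the total squared norm of the network, so that it gives the whole theorem. For the backward process we also use the standard technique of Gaussian conditioning, as in Yang (2019) and Buchanan et al. (2021).

## 2 MODEL DESCRIPTION AND NOTATIONS

We use the model of the source paper. Write $[n]=\{1,\dots,n\}$ and $\phi(t)=\max\{t,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $G$, with or without indices, denotes independent standard Gaussian variables.

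- Branch $k\in[C]$ has depth $b\ge2$ and starts from $\boldsymbol h_0^k=\boldsymbol h_{in}\in\mathbb R^p$. It computes $\boldsymbol g_a^k=\boldsymbol W_a^k\boldsymbol h_{a-1}^k$ for $a\in[b]$, and $\boldsymbol h_a^k=\phi(\boldsymbol g_a^k)\in\mathbb R^m$ for $a<b$.
- The output is $\mathcal N(\boldsymbol h_{in})=\sum_k\alpha_k\boldsymbol g_b^k\in\mathbb R^d$, where the $\alpha_k$ are fixed real numbers.
- All weight entries are independent. Those of $\boldsymbol W_a^k$ have law $N(0,\sigma_a^2)$, with $\sigma_a^2=2/m$ for $a<b$ and $\sigma_b^2=1/d$. This is Kaiming's initialization (He et al., 2015).

We follow the single sequence

$$
S_a=\sum_{k\in[C]}\alpha_k^2\|\boldsymbol h_a^k\|^2\quad(0\le a<b),\qquad S_b=\|\mathcal N(\boldsymbol h_{in})\|^2 .
$$

Thus (1) says that $\sqrt{S_b}\in(1\pm\epsilon)\sqrt{S_0}$. Finally, put $m_a=m$ for $a<b$, $m_b=d$, and $\nu_\ell=\sum_{a=1}^{\ell}1/m_a$.

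## 3 STABILITY OF MULTI-BRANCH FEEDFORWARD NETWORKS

We first state the forward and backward bounds. We then compare the forward bound with the original statement and its proof.

### 3.1 Forward and backward process

**Theorem 1.** *For every input, every $\epsilon\in(0,1]$ and every $\ell\in[b]$,*

$$
\mathbb P\Big(\max_{a\le\ell}|S_a-S_0|>\epsilon S_0\Big)\le2\exp\Big(-\frac{\epsilon^2}{128\,\nu_\ell}\Big). \tag{3}
$$

*In particular, (1) holds with probability at least*

$$
1-2\exp\Bigg(-\frac{\epsilon^2}{128\big(\frac{b-1}{m}+\frac1d\big)}\Bigg), \tag{4}
$$

*which is at least $1-2e^{-m\epsilon^2/(256b)}$ when $d\ge m/b$.*

*Proof.* We stop $S_a$ when it first leaves $(1\pm\epsilon)S_0$ and bound the exponential moment of the stopped value. Appendices A.1 and A.2 contain the entire argument. $\square$

**Remark 1.** *With $\ell=b-1$, inequality (3) controls all hidden layers with failure probability at most $2e^{-m\epsilon^2/(128b)}$, for every $d$. The case $C=1$ is the one-branch lemma that the source paper imports.*

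For the backward process, fix samples $(\boldsymbol x_i,\boldsymbol y_i^*)$, $i\in[n]$, with $\|\boldsymbol x_i\|=1$, and let $\mathcal L_i=\frac12\|\mathcal N(\boldsymbol x_i)-\boldsymbol y_i^*\|^2$. Gradients are computed by back-propagation with $\phi'(0)=0$.

**Theorem 2.** *With probability at least $1-5nC\,e^{-m/(512b)}$, for all $i\in[n]$, $k\in[C]$ and $a\in[b]$,*

$$
\|\nabla_{\boldsymbol W_a^k}\mathcal L_i\|_F^2\le54\Big(\frac md+b\Big)\alpha_k^2\,\mathcal L_i,
\qquad
\|\nabla\mathcal L_i\|_F^2\le54\,b\Big(\frac md+b\Big)\mathcal L_i\sum_{k}\alpha_k^2 .
$$

*Proof.* After separating out the randomness of the forward pass, the backward norms obey a scalar recursion whose coefficients are controlled by Theorem 1. See Appendix A.3. $\square$

**Remark 2.** *When $bd=O(m)$, these are the inequalities of the source paper's Theorem 2. For fixed depth, our probability is the one reached in its Appendix A.3. We do not obtain the probability $1-nb\,e^{-\Omega(m)}$ printed in its statement, or an exponent $\Omega(m)$ uniform in depth. The printed probability cannot hold for all $C$, because $\|\nabla_{\boldsymbol W_b^k}\mathcal L_i\|_F^2=2\alpha_k^2\mathcal L_i\|\boldsymbol h_{b-1}^k\|^2$ and $\max_k\|\boldsymbol h_{b-1}^k\|\to\infty$ almost surely as $C\to\infty$.*

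### 3.2 Understanding the output dimension

The dimension $d$ appears in (4) but not in (2). The source paper ends its proof by applying the law of large numbers to the $d$ output coordinates, and the error probability of that step is not counted. It cannot be dropped.

**Proposition 1.** *If $S_0>0$ and $\epsilon\le1/2$, then (1) fails with probability at least $8^{-d}$, for all $m$, $b$ and $C$.*

*Proof.* It is enough to use the randomness of the last layer. See Appendix A.4. $\square$

Hence (2) is false when $b,C,d$ are fixed and $m\to\infty$. This is the only obstruction. Appendix A.4 shows that on any family of architectures for which (2) is true, Theorem 1 implies (2), up to the unspecified constants.

### 3.3 Understanding the simplification

With its imported lemma written out, the earlier proof has six parts:

1. estimate the bias of the logarithm of a one-layer norm ratio;
2. truncate that logarithm and prove a sub-Gaussian bound for it;
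3. apply a martingale concentration theorem;
4. remove the truncation and exponentiate;
5. take a union bound over layers and branches;
6. prove concentration separately for the output layer.

In our proof the increments are centered and a vanishing layer needs no special treatment, so parts 1, 2 and 4 are replaced by one geometric series and a stopping time. Part 5 disappears because one stopped sequence covers every layer and branch. Part 6 is the last step of that sequence. Part 3 becomes a direct use of conditioning and Markov's inequality.

## 4 CONCLUSION

Forward stability of a multi-branch network follows from stopping its total squared norm at the first large deviation. The resulting bound depends on the architecture only through $(b-1)/m+1/d$. In particular, STAM aggregation preserves the norm of a fixed input with a guarantee that is uniform in the number of branches.

## A PROOFS IN SECTION 3

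### A.1 One neuron result

**Lemma 1.** *Let $X=2\phi(G)^2$ or $X=G^2$. Then $\mathbb E e^{t(X-1)}\le e^{8t^2}$ for $|t|\le1/8$.*

*Proof.* In both cases $\mathbb EX=1$ and $\mathbb EX^q\le2^{q-1}(2q-1)!!\le4^{q-1}q!$ for integers $q\ge2$. Hence

$$
\mathbb Ee^{tX}\le1+t+\sum_{q\ge2}4^{q-1}|t|^q\le1+t+8t^2\le e^{t+8t^2}.\qquad\square
$$

### A.2 Proof of Theorem 1

If $S_0=0$, every $S_a$ is zero. Otherwise rescale the input so that $S_0=1$. Let $\mathcal F_a$ be generated by the first $a$ layers of all branches.

*One layer.* Given $\mathcal F_{a-1}$, the vectors $\boldsymbol g_a^k$, $k\in[C]$, are independent with laws $N(0,\sigma_a^2\|\boldsymbol h_{a-1}^k\|^2\boldsymbol I)$. For $a=b$, their weighted sum has law $N(0,S_{b-1}\boldsymbol I/d)$. So the conditional law of $S_a$ is that of

$$
\sum_{k\in[C]}\sum_{j\in[m]}\frac{\alpha_k^2\|\boldsymbol h_{a-1}^k\|^2}{m}\cdot2\phi(G_{kj})^2\quad(a<b),
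\qquad
\sum_{j\in[d]}\frac{S_{b-1}}d\cdot G_j^2\quad(a=b).
$$

Each is a weighted sum of independent variables from Lemma 1. The weights are nonnegative, add up to $S_{a-1}$, and are at most $S_{a-1}/m_a$. If $S_{a-1}\le2$, they are therefore at most $2/m_a$, and their squares add up to at most $4/m_a$. Applying Lemma 1 to each term gives

$$
\mathbb E\big[e^{\lambda(S_a-S_{a-1})}\mid\mathcal F_{a-1}\big]\le e^{32\lambda^2/m_a}
\qquad\text{if }S_{a-1}\le2\text{ and }|\lambda|\le m_a/16. \tag{5}
$$

*Stopping.* Let $\tau$ be the first $a\in[\ell]$ with $|S_a-1|>\epsilon$, and let $\tau=\ell$ if there is none. The event in (3) is then $\{|S_\tau-1|>\epsilon\}$, and

$$
S_\tau-1=\sum_{a=1}^{\ell}\mathbf 1_{\{\tau\ge a\}}(S_a-S_{a-1}).
$$

The event $\{\tau\ge a\}$ belongs to $\mathcal F_{a-1}$, and on it $S_{a-1}\le1+\epsilon\le2$. Take $\lambda=\pm\epsilon/(64\nu_\ell)$, so that $|\lambda|\le m_a/64$ for all $a\le\ell$. Then the bound (5) holds for each summand, which is zero when $\tau<a$. Conditioning successively on $\mathcal F_{\ell-1},\dots,\mathcal F_0$ gives

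$$
\mathbb Ee^{\lambda(S_\tau-1)}\le e^{32\lambda^2\nu_\ell}.
$$

By Markov's inequality, once for each sign of $\lambda$,

$$
\mathbb P(|S_\tau-1|>\epsilon)\le2e^{-|\lambda|\epsilon+32\lambda^2\nu_\ell}=2e^{-\epsilon^2/(128\nu_\ell)}.
$$

This is (3). For (4), take $\ell=b$ and use $|\sqrt s-1|\le|s-1|$. Finally, $d\ge m/b$ gives $\nu_b\le2b/m$. $\square$

### A.3 Proof of Theorem 2

Fix a sample and a branch, and omit their indices. Let $\boldsymbol r=\mathcal N(\boldsymbol x)-\boldsymbol y^*$, so that $\|\boldsymbol r\|^2=2\mathcal L$.

*Separating the forward randomness.* For $a\in[b]$, take $\boldsymbol z_a\sim N(0,\sigma_a^2\boldsymbol I_{m_a})$ and a matrix $\widetilde{\boldsymbol W}_a$ with the law of $\boldsymbol W_a$, all independent of each other and of the other branches. Let $\boldsymbol u_a=\boldsymbol h_a/\|\boldsymbol h_a\|$. Here and below, the direction of a zero vector means a fixed unit vector. Construct the weights successively as

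$$
\boldsymbol W_a=\boldsymbol z_a\boldsymbol u_{a-1}^T+\widetilde{\boldsymbol W}_a(\boldsymbol I-\boldsymbol u_{a-1}\boldsymbol u_{a-1}^T). \tag{6}
$$

Given the earlier layers, this matrix has independent $N(0,\sigma_a^2)$ entries, so the network has the required law. Moreover $\boldsymbol g_a=\|\boldsymbol h_{a-1}\|\boldsymbol z_a$. Thus the forward pass and $\boldsymbol r$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by the $\boldsymbol z_a$ and the other branches.

For $a\in[b-1]$, let $\boldsymbol D_a$ be the diagonal $0$–$1$ matrix marking the positive coordinates of $\boldsymbol z_a$. Put $\boldsymbol v_b=\boldsymbol r$ and $\boldsymbol v_a=\boldsymbol D_a\boldsymbol W_{a+1}^T\boldsymbol v_{a+1}$. If no hidden layer vanishes, back-propagation gives

$$
\nabla_{\boldsymbol W_a}\mathcal L=\alpha\,\boldsymbol v_a\boldsymbol h_{a-1}^T\qquad(a\in[b]). \tag{7}
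$$

The vector $\boldsymbol v_{a+1}$ is determined by $\mathcal G$ and $\widetilde{\boldsymbol W}_{a+2},\dots,\widetilde{\boldsymbol W}_b$. Revealing these matrices in decreasing order shows that

$$
\boldsymbol\gamma_a=\sigma_{a+1}^{-1}\widetilde{\boldsymbol W}_{a+1}^T\frac{\boldsymbol v_{a+1}}{\|\boldsymbol v_{a+1}\|},\qquad a\in[b-1],
$$

are standard Gaussian vectors, independent of each other and of $\mathcal G$. Hence the variables $Y_a=\frac2m\|\boldsymbol D_a\boldsymbol\gamma_a\|^2$ are independent, each with the law of $\|\phi(\boldsymbol z_a)\|^2$. Since $\|\boldsymbol h_a\|^2=\prod_{j\le a}\|\phi(\boldsymbol z_j)\|^2$, the sequences $(Y_1\cdots Y_a)_{a<b}$ and $(\|\boldsymbol h_a\|^2)_{a<b}$ have the same law.

*The good event.* Apply Theorem 1 with $C=1$, $\ell=b-1$ and $\epsilon=1/2$. Both sequences stay in $[1/2,3/2]$, except with probability at most $4e^{-m/(512b)}$. In that case no hidden layer vanishes, and every product of consecutive $Y_a$ is at most $3$. Also, $d\|\boldsymbol z_b\|^2$ is a sum of $d$ independent copies of $G^2$. Lemma 1 with $t=1/8$ and Markov's inequality give

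$$
\|\boldsymbol z_b\|^2\le2+\frac m{bd},
$$

except with probability at most $e^{-m/(8b)}$. From now on assume all these bounds.

*The recursion.* Since $\boldsymbol D_a\boldsymbol g_a=\boldsymbol h_a$, we have $\langle\boldsymbol g_a,\boldsymbol v_a\rangle=\langle\boldsymbol g_{a+1},\boldsymbol v_{a+1}\rangle=\dots=\langle\boldsymbol g_b,\boldsymbol r\rangle$. Therefore

$$
\langle\boldsymbol z_{a+1},\boldsymbol v_{a+1}\rangle^2=\frac{\|\boldsymbol h_{b-1}\|^2}{\|\boldsymbol h_a\|^2}\langle\boldsymbol z_b,\boldsymbol r\rangle^2\le3\|\boldsymbol z_b\|^2\|\boldsymbol r\|^2 .
$$

Since $\boldsymbol D_a\boldsymbol u_a=\boldsymbol u_a$, equation (6) gives the orthogonal decomposition

$$
\boldsymbol v_a=\langle\boldsymbol z_{a+1},\boldsymbol v_{a+1}\rangle\,\boldsymbol u_a+\sigma_{a+1}\|\boldsymbol v_{a+1}\|\,(\boldsymbol I-\boldsymbol u_a\boldsymbol u_a^T)\boldsymbol D_a\boldsymbol\gamma_a .
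$$

It follows that

$$
\|\boldsymbol v_a\|^2\le3\|\boldsymbol z_b\|^2\|\boldsymbol r\|^2+\frac{m\sigma_{a+1}^2}{2}\,Y_a\|\boldsymbol v_{a+1}\|^2 .
$$

The factor $m\sigma_{a+1}^2/2$ equals $m/(2d)$ for $a=b-1$ and equals $1$ otherwise. Iterating from $\boldsymbol v_b=\boldsymbol r$ yields

$$
\|\boldsymbol v_a\|^2\le\Big(9b\|\boldsymbol z_b\|^2+\frac{3m}{2d}\Big)\|\boldsymbol r\|^2\le18\Big(\frac md+b\Big)\|\boldsymbol r\|^2 .
$$

The final bound also holds for $a=b$. Insert it into (7), using $\|\boldsymbol h_{a-1}\|^2\le3/2$ and $\|\boldsymbol r\|^2=2\mathcal L$. A union bound over the $nC$ pairs of a sample and a branch proves the first inequality of Theorem 2. Summing over $a$ and $k$ proves the second. $\square$

### A.4 More discussion on the output dimension

**Proof of Proposition 1.** Normalize $S_0=1$. Given $\mathcal F_{b-1}$, the variable $S_b$ has the law of $S_{b-1}\cdot\frac1d\sum_{j\in[d]}G_j^2$.

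If $S_{b-1}\ge1$, then $\sqrt{S_b}>3/2$ whenever all $|G_j|>3/2$. If $S_{b-1}<1$, then $\sqrt{S_b}<1/2$ whenever all $|G_j|<1/2$. Both $\mathbb P(|G|>3/2)=0.133\ldots$ and $\mathbb P(|G|<1/2)=0.382\ldots$ exceed $1/8$. So the conditional failure probability is always at least $8^{-d}$. $\square$

**Theorem 1 recovers every valid case of (2).** Suppose that, on some family of architectures with $S_0>0$, the failure probability of (1) is at most $KbC\,e^{-cm\epsilon^2/b}$, with constants $K\ge2$ and $c>0$. It is enough to assume this at one fixed value $\epsilon_0\le1/2$. Put $\kappa=c\epsilon_0^2$. Proposition 1 gives

$$
\kappa m/b\le d\log8+\log(KbC).
$$

So each member of the family falls into one of two cases.

- If $d\log8\ge\kappa m/(2b)$, then $\nu_b\le(1+5/\kappa)\,b/m$. Theorem 1 bounds the failure probability by $2e^{-c'm\epsilon^2/b}$, where $c'=\kappa/(128(\kappa+5))$.
- Otherwise $\log(KbC)\ge\kappa m/(2b)$. Then $KbC\,e^{-c'm\epsilon^2/b}\ge1$ for every $\epsilon\le1$, and there is nothing to prove.

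In both cases we obtain (2) for all $\epsilon\in(0,1]$, with constants $K$ and $c'$.
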